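\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{Sequences of projective measurements restricted to low-rank subspaces
attain the optimal order but not always the optimal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

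\begin{document}
\maketitle

\begin{abstract}
We study how well $N$ nonselective Projective Measurements (PMs) can steer a
finite-dimensional quantum state towards a target state, and what is lost when
the PMs must be aligned with a subspace that supports both states. The error is
the gap between the best overlap reachable by a unitary and the best overlap
reachable by $N$ PMs. We determine its order for every pair of states. It is
either zero or $\Theta(N^{-\nu})$, where the integer $\nu$ is read off from the
spectral projectors of the states and is the same for aligned and unrestricted
PMs. Generic pairs have the Zeno rate $\nu=1$, but every positive integer
occurs. The constant, in contrast, can depend on the ambient space: for every
$k\ge0$ we construct mixed states for which $k+1$ additional empty levels give a
smaller error than $k$, by a fixed factor, for all large $N$. This disproves the
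effective subspace principle that Wang, Gao, Tang and Shuang proposed for mixed
states. The lower bound on the error comes from a sharp inequality, a special
case of which is that $\rho\le\binom{N+n-1}{N}\Phi[\rho]$ for every state $\rho$
and every composition $\Phi$ of $N$ pinchings in dimension $n$.
\end{abstract}

\section{Introduction}

A measurement changes the state on which it acts, so a sequence of measurements
can be used as a control. Slowly rotating the measured basis drags a state along
with it, and $N$ steps leave an error of order $1/N$. For a two-level system the
best sequence is known exactly \cite{pechen}. For larger systems two basic
questions arise. How fast can the error decrease? And can one gain anything from
levels that neither the initial state nor the target occupies?

To state these questions, let $\rho$ and $\tau$ be states supported in an
$r$-dimensional subspace $\cS$ of an $n$-dimensional Hilbert space $\cH$. A
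Projective Measurement (PM) $\cP=(P_i)$ whose outcome is not used acts as
$\cP[\rho]=\sum_iP_i\rho P_i$. The best overlap with the target after $N$ such
measurements is
\begin{equation}\label{eq:JN}
J_N(\cH)=\max_{\cP_1,\dots,\cP_N\text{ on }\cH}
\Tr\bigl[\tau\,\cP_N\circ\dots\circ\cP_1[\rho]\bigr].
\end{equation}
Allowing only PMs aligned with $\cS$ gives $J_N(\cS)\le J_N(\cH)$. Both values
are at most $J_\infty=\max_U\Tr[\tau U\rho U^\dagger]$, where $U$ is unitary. We
call $\varepsilon_N=J_\infty-J_N$ the \emph{error}.

Senen-Cerda \cite{senen} introduced the suboptimality ratio, the worst case of
$J_1(\cH)/J_1(\cS)$, and bounded it by $c\log(r)^4$. He conjectured that it is
bounded, and his simulations suggest that it equals one. For general $N$, Wang,
Gao, Tang and Shuang \cite{wang15} argued that $J_N(\cH)=J_N(\cS)$ for pure
states. They reported numerical evidence that this \emph{effective subspace
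principle} also holds for mixed states, and left its proof open.

Our first contribution is the exact order of the error. For every pair $\rho,\tau$
whose error is not identically zero,
\begin{equation}\label{eq:introorder}
cN^{-\nu}\le\varepsilon_N(\cH)\le\varepsilon_N(\cS)\le CN^{-\nu},
\end{equation}
with an explicit integer $\nu\in\{1,\dots,r-1\}$ and positive constants that
depend on the states but not on $\cH$. Alignment therefore never affects the
order. Moreover, measurements alone can beat the rate $1/N$. A pure state can be
moved into an orthogonal $m$-dimensional subspace with failure probability of
order $N^{-m}$, and no faster.

Our second contribution is that the effective subspace principle is false, and
that no fixed number of extra levels repairs it. For every $k\ge0$ there are a
space $\cS$ and states on it for which
\begin{equation}\label{eq:introgap}
\lim_{N\to\infty}
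\frac{\varepsilon_N(\cS\oplus\C^{k})}{\varepsilon_N(\cS\oplus\C^{k+1})}>1.
\end{equation}
The construction is qualitative. We do not estimate the dimension of $\cS$, the
size of the gain, or the first $N$ at which it appears.

Two tools may be useful elsewhere. The lower bound in \eqref{eq:introorder}
follows from a sharp speed limit for sequences of PMs, which contains an iterated
pinching inequality with a polynomial constant. For \eqref{eq:introgap}, we show
that a suitable choice of the two states forces one vector of the asymptotically
optimal measurement to follow any prescribed smooth curve, as closely as we wish.

\subsection{Related Literature}

Steering by repeated measurement goes back to von Neumann and to Aharonov and
Vardi \cite{av}; see \cite{lewalle} for recent work on optimal schedules. Problem
\eqref{eq:JN} was posed and solved for two levels in \cite{pechen}; see also
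\cite{shuang}. Its stationarity conditions, and several cases with $N=1$, are in
\cite{wang11}. For a single measurement, dimension-free simulation of general
measurements by PMs is studied in \cite{ko}.

Zeno effects of higher order have been obtained with unitary pulses or control
fields \cite{dgr,dizaji} and by combining the results of several experiments
\cite{mobus}. Our protocols use a single nonadaptive sequence of PMs, and their
rate is matched by a lower bound for all such sequences. The pinching inequality
for one PM is due to Hayashi \cite{hayashi}, and weighted versions are in
\cite{winter}.

The proofs borrow several standard ideas. Section~\ref{sec:sort} uses the Bruhat
decomposition and a special case of the subword property of reduced words
\cite{bb}. The geodesic limit in Section~\ref{sec:geo} is analogous to the
relation between thermodynamic length and dissipation in step processes
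\cite{nulton}. Sections~\ref{sec:couple} and \ref{sec:force} are
$\Gamma$-convergence arguments \cite{braides}, in the spirit of the approximation
of sub-Riemannian metrics by penalized Riemannian ones \cite{montgomery}.

\section{Preliminaries}

All Hilbert spaces of states are complex and finite-dimensional. We write
$D(\cH)$ for the density matrices on $\cH$, $\|\cdot\|$ for the Frobenius norm,
$\|\cdot\|_{\op}$ for the operator norm, and $P^\perp=1-P$ for an orthogonal
projector $P$.

\subsection{Procrustes problem for sequences of measurements}\label{sec:prelim}

A PM is a family of mutually orthogonal projectors that sum to the identity. For
a fixed input $\sigma$, refining each $P_i$ into rank-one projectors that
diagonalize $P_i\sigma P_i$ does not change $\cP[\sigma]$. Hence \eqref{eq:JN} is
the same whether or not we require rank one. If the last PM has rank one and $X$
is its random outcome state, then
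\[
\E\|\tau-X\|^2=1+\Tr[\tau^2]-2\Tr\bigl[\tau\Phi[\rho]\bigr],
\qquad \Phi=\cP_N\circ\dots\circ\cP_1 .
\]
So \eqref{eq:JN} is the $N$-step version of the Procrustes problem in
\cite{senen}. The map $\Phi$ is positive, unital and trace preserving. Its
adjoint $\Phi^\dagger$ is the reversed sequence. Repeating a PM has no effect, so
$J_N$ is nondecreasing in $N$.

\subsection{Aligned measurements and spectral projectors}

A PM on $\cH$ is \emph{aligned} with $\cS$ if it is the direct sum of a PM on
$\cS$ and a PM on $\cS^\perp$. For $\rho,\tau\in D(\cS)$, the optimum over
aligned sequences is $J_N(\cS)$. We let $K^{(N)}_{n,r}$ be the supremum of
$J_N(\cH)/J_N(\cS)$ over such states. The ratio of \cite{senen} is
$K^{(1)}_{n,r}$.

Let $a_1\ge\dots\ge a_r$ and $b_1\ge\dots\ge b_r$ be the eigenvalues of $\rho$ and
$\tau$ on $\cS$, with orthonormal eigenbases $(e_i)$ and $(f_i)$. Then
$J_\infty=\sum_ia_ib_i$. Let $E_k$ and $F_l$ project onto the spans of
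$e_1,\dots,e_k$ and $f_1,\dots,f_l$. Put $\alpha_k=a_k-a_{k+1}$ and
$\beta_l=b_l-b_{l+1}$, where $a_{r+1}=b_{r+1}=0$. Since $\rho=\sum_k\alpha_kE_k$
and $\tau=\sum_l\beta_lF_l$,
\begin{equation}\label{eq:layer}
J_\infty-\Tr\bigl[\tau\Phi[\rho]\bigr]=\sum_{k,l=1}^r\alpha_k\beta_l\,\ell_{kl},
\end{equation}
where
\begin{equation}\label{eq:leak}
\ell_{kl}=\min(k,l)-\Tr\bigl[F_l\Phi[E_k]\bigr]=
\begin{cases}
\Tr\bigl[F_l^\perp\Phi[E_k]\bigr]&\text{if }k\le l,\\[2pt]
\Tr\bigl[E_k^\perp\Phi^\dagger[F_l]\bigr]&\text{if }k\ge l.
\end{cases}
\end{equation}
In particular $\ell_{kl}\ge0$. Two projectors are \emph{nested} if the range of
one contains the range of the other. We define
\begin{equation}\label{eq:nu}
\nu=1+\min\bigl\{|k-l| : \alpha_k\beta_l>0,\ E_k\text{ and }F_l
\text{ are not nested}\bigr\},
\end{equation}
with $\nu=\infty$ if the set is empty. The projectors in \eqref{eq:nu} are
spectral projectors, so $\nu$ does not depend on the choice of eigenbases.

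\section{Suboptimality of sequences of projective measurements}

Our first main result gives the order of the error. It is proved in
Section~\ref{sec:order}.

\begin{theorem}\label{thm:order}
Let $\rho,\tau\in D(\cS)$. If $\nu=\infty$, then $\varepsilon_N(\cS)=0$ for all
$N$. Otherwise there are $c,C>0$, depending only on $\rho$ and $\tau$, such that
for every $\cH\supseteq\cS$ and $N\ge1$,
\[
cN^{-\nu}\le\varepsilon_N(\cH)\le\varepsilon_N(\cS)\le CN^{-\nu}.
\]
\end{theorem}

If the largest eigenvalues are simple and their eigenvectors are not parallel,
then $\nu=1$. Larger exponents appear when the target is degenerate, as it is
when only a subsystem matters. The lower bound rests on the following speed
limit, whose constant does not involve the ambient dimension.

\begin{theorem}\label{thm:speed}
Let $E,F$ be orthogonal projectors on $\C^n$ with ranks $1\le k\le l<n$, and let
$d=l-k+1$. Every composition $\Phi$ of $N\ge0$ PMs satisfies
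\begin{equation}\label{eq:speed}
\Tr\bigl[F^\perp\Phi[E]\bigr]\ge\binom{N+d}{d}^{-1}\|F^\perp E\|_{\op}^2 .
\end{equation}
The constant is optimal for all $n,k,l,N$.
\end{theorem}

Take $E$ and $F^\perp$ of rank one. Then \eqref{eq:speed} is an operator
inequality for pure inputs, and it extends to all inputs by linearity.

\begin{corollary}\label{cor:pinch}
For every composition $\Phi$ of $N$ PMs on $\C^n$ and every $\rho\in D(\C^n)$,
\[
\rho\le\binom{N+n-1}{N}\Phi[\rho],
\]
and the constant is optimal.
\end{corollary}

Iterating Hayashi's inequality would give $n^N$ instead. The next statement makes
the constants of Theorem~\ref{thm:order} explicit in a basic case.

\begin{corollary}\label{cor:transfer}
Let $\psi$ be a unit vector and $F$ a projector of rank $m\ge1$ with $F\psi=0$.
The minimum $p_N$ of $\Tr[F^\perp\Phi[\psi\psi^\dagger]]$ over sequences of $N$
PMs satisfies
\[
\binom{N+m}{m}^{-1}\le p_N\le\Bigl(\frac{\mathrm e\,\pi^2m}{4(N+1)}\Bigr)^{m}.
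\]
\end{corollary}

Thus $N=19m$ measurements give $p_N\le\mathrm e^{-m}$. For example, flipping an
isolated qubit with failure probability $\epsilon$ takes $\Theta(1/\epsilon)$
PMs. If we add $O(\log\log(1/\epsilon))$ ancilla qubits that start in a known
pure state and may end in any state, then $O(\log(1/\epsilon))$ joint PMs
suffice.

Such an ancilla enlarges the support of the target. Levels outside both supports
cannot change the order, by Theorem~\ref{thm:order}. Our second main result,
proved in Section~\ref{sec:gap}, is that they can nevertheless help.

\begin{theorem}\label{thm:gap}
For every $k\ge0$ there are a space $\cS$ and states $\rho,\tau\in D(\cS)$ such
that the following limits exist and
\[
0<\lim_{N\to\infty}N\varepsilon_N(\cS\oplus\C^{k+1})
<\lim_{N\to\infty}N\varepsilon_N(\cS\oplus\C^{k})<\infty .
\]
In particular, there is an $r$ such that $K^{(N)}_{r+1,r}>1$ for all sufficiently
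large $N$.
\end{theorem}

For these states, the last empty level saves a fixed fraction of the measurements
needed to reach a small error. The ratio of overlaps, however, stays bounded, by
an elementary argument given in Appendix~\ref{app:uniform}.

\begin{proposition}\label{prop:uniform}
Let $N\ge1$ and $\theta_N=\max\{\frac12,\,1-\frac{\pi^2}{4(N+1)}\}$. Then
$J_N(\cS)\ge\theta_NJ_\infty$ for all $\rho,\tau\in D(\cS)$. Hence
$K^{(N)}_{n,r}\le1/\theta_N\le2$ for all $n\ge r$.
\end{proposition}

So the boundedness conjectured in \cite{senen} holds for any number of
measurements, while the value one is impossible for long sequences.

\section{Proof of Theorems~\ref{thm:order} and \ref{thm:speed}}\label{sec:order}

By \eqref{eq:layer}, it is enough to estimate each $\ell_{kl}$. There are three
steps.
\begin{itemize}
\item[(i)] \emph{The speed limit.} In Section~\ref{sec:speed} we prove
Theorem~\ref{thm:speed} by removing one measurement at a time.
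\item[(ii)] \emph{Sorting.} In Section~\ref{sec:sort} we build an aligned
sequence that only mixes adjacent basis vectors. It attains the order of the
speed limit for all $k,l$ at once.
\item[(iii)] \emph{Combining all steps.} In Section~\ref{sec:comb1} we deduce
Theorem~\ref{thm:order} and Corollary~\ref{cor:transfer}.
\end{itemize}

\subsection{The speed limit}\label{sec:speed}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
By Section~\ref{sec:prelim}, we may assume that all PMs have rank one. We use
induction on $N$, for all $F$ simultaneously. For $N=0$ the claim is
$\|F^\perp E\|\ge\|F^\perp E\|_{\op}$.

Let $N\ge1$, and let $\sigma$ be the image of $E$ under the first $N-1$ PMs, so
that $0\le\sigma\le1$ and $\Tr\sigma=k$. Order the basis $u_1,\dots,u_n$ of the
last PM so that $q_i=|F^\perp u_i|^2$ is nondecreasing, and put $q_0=0$. The
nonnegative numbers $1-q_i$ sum to $l$, so
\begin{equation}\label{eq:qsum}
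q_1+\dots+q_{l+1}\ge1 .
\end{equation}
With $T_j=\sum_{i>j}\langle u_i,\sigma u_i\rangle$, summation by parts gives
\[
\Tr\bigl[F^\perp\Phi[E]\bigr]=\sum_{j=0}^{n-1}(q_{j+1}-q_j)T_j .
\]
Fix unit vectors $\psi$ and $\phi$ in the ranges of $E$ and $F^\perp$, with
coordinates $\psi_i,\phi_i$ in the basis $(u_i)$. Let $B_s=\binom{N-1+s}{s}$,
which is at least one and nondecreasing in $s$. For $j<k$ we have $T_j\ge k-j$.
For $k\le j\le l$, the induction hypothesis for the projector onto
$u_1,\dots,u_j$ gives $T_j\ge\sum_{i>j}|\psi_i|^2/B_{j-k+1}$. Dropping the terms
with $j>l$, we obtain
\begin{equation}\label{eq:ci}
\Tr\bigl[F^\perp\Phi[E]\bigr]\ge\sum_{i=1}^nc_i|\psi_i|^2,\qquad
c_i=q_1+\dots+q_k+\sum_{j=k}^{\min(i-1,l)}\frac{q_{j+1}-q_j}{B_{j-k+1}} .
\end{equation}
The $c_i$ are nondecreasing and are constant for $i\ge l+1$. Moreover,
$c_i=q_1+\dots+q_k$ for $i\le k$, and $c_i\ge q_i/B_{i-k}$ for $k<i\le l+1$. In
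particular $c_{l+1}>0$, by \eqref{eq:qsum}. Also $|\phi_i|^2\le q_i$. If $c_i=0$,
then $q_i=\phi_i=0$, and we omit such indices below. Using \eqref{eq:qsum},
\begin{align*}
\sum_i\frac{|\phi_i|^2}{c_i}
&=\frac1{c_{l+1}}+\sum_{i\le l}|\phi_i|^2\Bigl(\frac1{c_i}-\frac1{c_{l+1}}\Bigr)
\le\sum_{i\le l}\frac{q_i}{c_i}+\frac{1-q_1-\dots-q_l}{c_{l+1}}\\
&\le\sum_{i\le l+1}\frac{q_i}{c_i}\le1+\sum_{s=1}^dB_s=\binom{N+d}{d}.
\end{align*}
By Cauchy--Schwarz,
$|\langle\phi,\psi\rangle|^2\le\binom{N+d}{d}\sum_ic_i|\psi_i|^2$. Combining this
with \eqref{eq:ci} and maximizing over $\phi,\psi$ proves \eqref{eq:speed}.

For optimality, work first on $\C^{d+1}$ with orthonormal basis $v_0,\dots,v_d$.
Let $R_j$ rotate $v_{j-1}$ towards $v_j$ by a small angle $\epsilon$, and let
$U=R_d\cdots R_1$. Then $U_{ij}=\epsilon^{i-j}(1+O(\epsilon^2))$ for $i\ge j$,
$U_{j-1,j}=O(\epsilon)$, and the other entries vanish. At time $t=1,\dots,N$,
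measure the basis $(U^{-t}v_i)_i$. Let $E$ project onto $v_0$ and $F^\perp$ onto
$U^{-N-1}v_d$.

Assign the amplitude $\prod_tU_{i_{t+1}i_t}$ to each path
$0=i_0,i_1,\dots,i_{N+1}=d$. Then $\|F^\perp E\|_{\op}$ is the modulus of the sum
of the amplitudes, and $\Tr[F^\perp\Phi[E]]$ is the sum of their squares. There
are $\binom{N+d}{d}$ nondecreasing paths, each of amplitude
$\epsilon^d(1+o(1))$. All other paths have amplitude $o(\epsilon^d)$. So the
ratio of the two sides of \eqref{eq:speed} tends to one as $\epsilon\to0$. For
general ranks, add $k-1$ fixed levels to both $E$ and $F$, and $n-l-1$ fixed
levels to neither.
\end{proof}

\subsection{Sorting with adjacent rotations}\label{sec:sort}

Consider ordered orthonormal bases $(u^t_i)_i$ of $\cS$, for $t=0,\dots,T$, with
$u^0_i=e_i$ and $u^T_i=f_i$ up to phases. Let $\Phi$ measure the bases
$1,\dots,T-1$. Let $(X_t)$ be the Markov chain on $\{1,\dots,r\}$ that moves from
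$i$ to $j$ at step $t$ with probability $|\langle u^t_j,u^{t-1}_i\rangle|^2$. Its
transition matrices are doubly stochastic, and
\begin{equation}\label{eq:chain}
\ell_{kl}=\sum_{i\le k}\mathbb P[X_T>l\mid X_0=i]\qquad\text{for }k\le l .
\end{equation}

\begin{lemma}\label{lem:sort}
For every $N\ge r^2$ there is a sequence of $N$ PMs on $\cS$ such that
$\ell_{kl}\le C_rN^{-|k-l|-1}$ for all $k,l$, and $\ell_{kl}=0$ whenever $E_k$ and
$F_l$ are nested. Here $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
By the Bruhat decomposition, two complete flags have a common adapted basis. That
is, there are a basis $x_1,\dots,x_r$ of $\cS$, not necessarily orthogonal, and a
permutation $w$ such that $x_1,\dots,x_k$ span the range of $E_k$ and
$x_{w(1)},\dots,x_{w(l)}$ span the range of $F_l$, for all $k,l$. Bubble sort
turns the list $(1,\dots,r)$ into $(w(1),\dots,w(r))$ by $L\le\binom r2$ swaps of
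adjacent entries, and exchanges each pair at most once. If $L=0$, we simply
measure $(e_i)$, so assume $L\ge1$.

Apply Gram--Schmidt to the vectors of each intermediate list. A swap of positions
$i,i+1$ changes only the $i$th and $(i+1)$th orthonormal vectors, and preserves
their span. Up to phases, it is a rotation of this plane by an angle of at most
$\pi/2$. Divide each such rotation into $M=\lfloor N/L\rfloor$ equal steps. This
gives $T=LM$ steps. We repeat the final basis to reach $N$ measurements, which
does not change any $\ell_{kl}$.

Reversing the sequence exchanges the roles of the two flags, so it suffices to
treat $k\le l$. At each step the chain moves by at most one position, and it
moves with conditional probability at most $(\pi/2M)^2$. The event in
\eqref{eq:chain} needs at least $d=l-k+1$ moves. Therefore
\[
\ell_{kl}\le k\binom{LM}{d}\Bigl(\frac{\pi}{2M}\Bigr)^{2d}\le C_rN^{-d}.
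\]

Now suppose that $E_k\le F_l$, so that
$\{1,\dots,k\}\subseteq A=\{w(1),\dots,w(l)\}$. Start a counter at $h=k$, and
increase it by one whenever the next swap concerns positions $h,h+1$. A chain
with $X_0\le k$ never exceeds the counter.

We claim that the first $h$ entries of the current list always belong to $A$.
This holds initially, and swaps other than $(h,h+1)$ preserve this set of
entries. If $x\in A$ in position $h$ is swapped with $y$ in position $h+1$, then
$y$ precedes $x$ in the final list, because the pair is never swapped again.
Hence $y\in A$, which proves the claim. It follows that $h\le l$ throughout, and
so $\ell_{kl}=0$.
\end{proof}

\subsection{Combining all steps}\label{sec:comb1}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
If $\nu=\infty$, measure the basis $(e_i)$. Then $\Phi[E_k]=E_k$, and all terms of
\eqref{eq:layer} vanish.

Otherwise, let $(k,l)$ attain the minimum in \eqref{eq:nu}. These projectors are
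not nested, so $k,l<r$. If $k\le l$, then $F_l^\perp E_k\ne0$, and
Theorem~\ref{thm:speed} gives
\[
\varepsilon_N(\cH)\ge\alpha_k\beta_l\,\|F_l^\perp E_k\|_{\op}^2
\binom{N+\nu}{\nu}^{-1}.
\]
If $k>l$, apply the same argument to $\Phi^\dagger$. The upper bound follows by
inserting Lemma~\ref{lem:sort} into \eqref{eq:layer}, and enlarging $C$ to cover
$N<r^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
The lower bound is \eqref{eq:speed}. For the upper bound, identify the span of
$\psi$ and the range of $F$ with the spin-$m/2$ representation. Denote its spin
operators by $S_x,S_y,S_z$ and its weight basis by $v_0=\psi,v_1,\dots,v_m$. Let
$U=\exp(-\mathrm i\pi S_y/(N+1))$ and measure $(U^tv_i)_i$ at time $t$. Since
$U^{N+1}v_m$ is parallel to $\psi$, the failure probability is the probability
that the associated chain goes from $0$ to $m$ in $N+1$ steps.

The matrix $S_y$ is tridiagonal with operator norm $m/2$. Taylor's theorem gives
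$|U_{ij}|\le\lambda^{|i-j|}/|i-j|!$ with $\lambda=\pi m/(2(N+1))$. So for $z\ge1$,
each increment $\Delta$ of the chain satisfies, conditionally on the past,
\[
\E[z^\Delta]\le1+\sum_{s\ge1}\frac{(z\lambda^2)^s}{(s!)^2}
\le\mathrm e^{z\lambda^2}.
\]
Markov's inequality gives $p_N\le z^{-m}\mathrm e^{(N+1)z\lambda^2}$. Choose
$z=4(N+1)/(\pi^2m)$. If this number is below one, the claimed bound is trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

Multiplying $\rho$ or $\tau$ by a positive number multiplies all errors by that
number, so in this section we do not normalize traces. There are five steps.
\begin{itemize}
\item[(i)] \emph{Geodesic limit.} If the spectra of $\rho$ and $\tau$ have the
same multiplicities, then $N\varepsilon_N$ converges to a squared Riemannian
distance (Section~\ref{sec:geo}).
\item[(ii)] \emph{Weak coupling.} We attach new levels to a given system and
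compute the first-order change of this distance (Section~\ref{sec:couple}).
\item[(iii)] \emph{Forcing.} One coupling makes geodesics follow a prescribed
curve. A second coupling uses this curve to impose linear constraints
(Section~\ref{sec:force}).
\item[(iv)] \emph{A constrained problem.} We choose constraints under which a
rapidly rotating vector is best slowed down by tilting it out of the support
(Section~\ref{sec:model}).
\item[(v)] \emph{Combining all steps} (Section~\ref{sec:comb2}).
\end{itemize}
Paths are parametrized by $[0,1]$ and are absolutely continuous with
square-integrable derivative. A sequence of paths in a compact manifold with
bounded energy has a subsequence that converges uniformly and weakly in $H^1$,
and the energy is lower semicontinuous along it.

\subsection{The geodesic limit}\label{sec:geo}

\begin{definition}
A pair $(\rho,\tau)$ is \emph{matched} if $\rho=\sum_{j=1}^sa_jP_j$ and
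$\tau=\sum_{j=1}^sb_jP'_j$, where $s\ge2$, $(P_j)$ and $(P'_j)$ are PMs with
$\rk P_j=\rk P'_j\ge1$, and $a_1>\dots>a_s=0$, $b_1>\dots>b_s=0$.
\end{definition}

From now on $a_j,b_j$ denote these distinct eigenvalues. Adding empty levels
keeps a pair matched.

The PMs $\gamma=(Q_1,\dots,Q_s)$ with the given ranks form a compact connected
manifold. Write $\rho_\gamma=\sum_ja_jQ_j$ and $\tau_\gamma=\sum_jb_jQ_j$, and call
$Q_s$ the \emph{last projector} of $\gamma$. For a tangent vector
$\dot Q_j=[X,Q_j]$ with $X^\dagger=-X$, define the Riemannian metric
\begin{equation}\label{eq:metric}
|\dot\gamma|^2=\tfrac12\Tr[\dot\rho_\gamma\dot\tau_\gamma]
=\sum_{i<j}(a_i-a_j)(b_i-b_j)\|Q_iXQ_j\|^2 .
\end{equation}
Let $\cE(\rho,\tau)$ be the minimum of $\int_0^1|\dot\gamma|^2$ over paths from
$(P_j)$ to $(P'_j)$. It is the squared distance between these points. We call the
minimizers \emph{optimal paths}.

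\begin{lemma}\label{lem:geo}
For a matched pair, $N\varepsilon_N\to\cE(\rho,\tau)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $\Delta(\gamma,\gamma')=J_\infty-\Tr[\rho_\gamma\tau_{\gamma'}]$. The terms
with $k=l$ in \eqref{eq:layer}, for $\Phi$ the identity, show that $\Delta>0$
unless $\gamma=\gamma'$. Expanding $\gamma'=\mathrm e^X\gamma\mathrm e^{-X}$ gives
$\Delta=\dist^2+O(\dist^3)$. By compactness, $\Delta$ and $\dist^2$ are comparable.
The same expansion shows that the parts of $\rho_\gamma-\rho_{\gamma'}$ and
$\tau_\gamma-\tau_{\gamma'}$ that are block diagonal for $\gamma$ are
$O(\dist^2)$.

Consider a sequence of PMs, and let $\rho_t$ be the state after $t$ of them. Put
$\gamma_0=(P_j)$ and $\gamma_{N+1}=(P'_j)$. For $1\le t\le N$, let $\gamma_t$ be
any point of the manifold that is refined by the $t$th PM. Then
$\Tr[\rho_t\tau_{\gamma_t}]=\Tr[\rho_{t-1}\tau_{\gamma_t}]$, and
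$\rho_t-\rho_{\gamma_t}$ is block diagonal for $\gamma_t$. With
$\kappa=\max_{t\le N}\|\rho_t-\rho_{\gamma_t}\|$, we get
\begin{equation}\label{eq:tele}
J_\infty-\Tr[\rho_N\tau]
=\sum_{t=0}^N\Tr\bigl[\rho_t(\tau_{\gamma_t}-\tau_{\gamma_{t+1}})\bigr]
=(1+O(\kappa))\sum_{t=0}^N\Delta(\gamma_t,\gamma_{t+1}).
\end{equation}

For the upper bound, measure equally spaced points $\gamma_t$ of an optimal path.
PMs are contractions, so each step increases $\|\rho_t-\rho_{\gamma_t}\|$ by at
most $O(N^{-2})$. Thus $\kappa=O(1/N)$, and \eqref{eq:tele} gives
$\varepsilon_N\le(\cE+o(1))/N$.

For the lower bound, take an optimal sequence of rank-one PMs. Form $\gamma_t$ by
grouping the $t$th basis in decreasing order of the eigenvalues of $\rho_t$. Let
$\lambda(\cdot)$ denote the decreasing vector of eigenvalues. Then
$\lambda(\rho_t)$ is majorized by $\lambda(\rho)$, and
$\langle\lambda(\rho_t),\lambda(\tau)\rangle\ge J_\infty-\varepsilon_N$.

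Any limit point $x$ of the vectors $\lambda(\rho_t)$, as $N\to\infty$, therefore
has the same partial sums as $\lambda(\rho)$ at the jumps of $\lambda(\tau)$.
Between these jumps the partial sums of $\lambda(\rho)$ are affine, while those of
$x$ are concave and no larger. Hence $x=\lambda(\rho)$, and so $\kappa\to0$. Now
\eqref{eq:tele} implies that $\max_t\dist(\gamma_t,\gamma_{t+1})\to0$, and
\[
\varepsilon_N\ge(1-o(1))\sum_{t=0}^N\dist(\gamma_t,\gamma_{t+1})^2
\ge(1-o(1))\frac{\cE}{N+1}.\qedhere
\]
\end{proof}

\subsection{Weak coupling to new levels}\label{sec:couple}

Fix a matched pair $(\rho,\tau)$ on a space $\cT$, and write
$\cE=\cE(\rho,\tau)$. Fix also a space $\cL$, projectors $\Pi_0,\Pi_1\notin\{0,1\}$
of equal rank on $\cL$, a linear map $x:\cT\to\cL$, and $\eta\in(0,1]$. For
$\delta>0$, define a matched pair on $\cT\oplus\cL$ by
\begin{equation}\label{eq:couple}
\rho^\delta=(\rho+1+\eta)\oplus\Pi_0,\qquad
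\tau^\delta=W\Bigl[\Bigl(\tau+\delta+\frac1{\eta\delta}\Bigr)\oplus\delta\Pi_1\Bigr]
W^\dagger,\qquad W=\mathrm e^{\delta(x-x^\dagger)}.
\end{equation}
Consider the functional
\[
I(\gamma,P,f)=\int_0^1\Bigl(\tfrac12\|\dot P\|^2+\|f\|^2
+\frac{\Tr[f\rho_\gamma f^\dagger]+\|P^\perp f\|^2}{\eta}\Bigr)\,\mathrm dt .
\]
A triple $(\gamma,P,f)$ is \emph{feasible} if $\gamma$ is an optimal path for
$(\rho,\tau)$, $P$ is a path of projectors on $\cL$ from $\Pi_0$ to $\Pi_1$, and
$f(t):\cT\to\cL$ is square integrable with $\int_0^1f=x$.

\begin{lemma}\label{lem:couple}
The functional $I$ attains its minimum over feasible triples, and as
$\delta\to0$,
\[
\cE(\rho^\delta,\tau^\delta)=\cE+\delta\min I+o(\delta).
\]
Along every optimal path for $(\rho^\delta,\tau^\delta)$, the last projector is
uniformly within $o(1)$ of $0\oplus P(t)^\perp$ for some minimizer $(\gamma,P,f)$.
\end{lemma}

\begin{proof}
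Every path that starts at the spectral PM of $\rho^\delta$ has the form
\begin{equation}\label{eq:frame}
U(t)\bigl(\gamma(t),P(t),P(t)^\perp\bigr)U(t)^\dagger,\qquad
U^\dagger\dot U=\delta(f-f^\dagger),\quad U(0)=1,
\end{equation}
with $\gamma(t)$ on $\cT$, $P(t)$ on $\cL$, and $f(t):\cT\to\cL$. Indeed, let
$R(t)$ be the sum of the first $s$ projectors of the path, and solve
$\dot U=[\dot R,R]U$.

In \eqref{eq:metric}, the weights among the blocks of $\gamma$ are unchanged, and
the weight between $P$ and $P^\perp$ is $\delta$. The weights between the $j$th
block of $\gamma$ and the blocks $P$ and $P^\perp$ are, respectively,
\[
\frac{a_j+\eta}{\eta\delta}(1+O(\delta))\qquad\text{and}\qquad
\frac{a_j+1+\eta}{\eta\delta}(1+O(\delta)).
\]
The energy of \eqref{eq:frame} is therefore
\begin{equation}\label{eq:split}
\int_0^1|\dot\gamma|^2\,\mathrm dt+\delta(1+O(\delta))\,I(\gamma,P,f).
\end{equation}
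Let $h=W^\dagger U(1)$ and $y=\int_0^1f-x$. Integrating the equation for the
unitary $U$ twice gives
\begin{equation}\label{eq:hol}
h=1+\delta(y-y^\dagger)+O\bigl(\delta^2(1+\|f\|_{L^2}^2)\bigr).
\end{equation}
The constants in \eqref{eq:split} and \eqref{eq:hol} do not depend on the path.

\emph{Upper bound.} Insert a fixed feasible triple into \eqref{eq:frame}, so that
$y=0$. In the expansion of $h$ in powers of $\delta$, the terms of even order are
block diagonal for $\cT\oplus\cL$. Hence $h=\mathrm e^Y$, where $Y$ has diagonal
blocks $O(\delta^2)$ and off-diagonal blocks $O(\delta^3)$. The corresponding
weights are $O(1)$ and $O(1/\delta)$. So the curve of unitaries
$W\mathrm e^{(1-t)Y}$ moves the endpoint of \eqref{eq:frame} to the spectral PM
of $\tau^\delta$ along a path of length $O(\delta^2)$. By the triangle inequality
and \eqref{eq:split},
\begin{equation}\label{eq:limsup}
\cE(\rho^\delta,\tau^\delta)\le\cE+\delta\inf I+o(\delta).
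\end{equation}

\emph{Lower bound.} Write an optimal path for $(\rho^\delta,\tau^\delta)$ in the
form \eqref{eq:frame}. Its endpoint condition says that $h$ is block diagonal and
conjugates $\gamma(1)$ to $(P'_j)$ and $P(1)$ to $\Pi_1$. Since
$I\ge\|f\|_{L^2}^2$, the diagonal and off-diagonal parts of \eqref{eq:hol} give
\[
h=1+O(\delta^2(1+I)),\qquad y=O(\delta(1+I)).
\]
The squared distance on the manifold of $(\rho,\tau)$ is Lipschitz, so
$\int|\dot\gamma|^2\ge\cE-O(\delta^2(1+I))$. Comparing \eqref{eq:split} with
\eqref{eq:limsup} now gives $I\le\inf I+o(1)$ and $\int|\dot\gamma|^2\to\cE$, as
well as
\[
\cE(\rho^\delta,\tau^\delta)\ge\cE+\delta I-O(\delta^2).
\]
Every sequence $\delta\to0$ thus has a subsequence along which $\gamma$ and $P$
converge uniformly and weakly in $H^1$, and $f$ converges weakly in $L^2$. The
limit is feasible. By lower semicontinuity it minimizes $I$, and the values of
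$I$ tend to $\min I$. This proves the expansion. The last claim follows because
$U(t)=1+O(\delta)$ uniformly in $t$.
\end{proof}

\subsection{Forcing curves and constraints}\label{sec:force}

\begin{definition}
A continuous curve $w$ of unit vectors in $\C^q$ is \emph{$p$-forcible} if there
is $c>0$ with the following property. For every $\epsilon>0$ there is a matched
pair $(\rho,\tau)$ on a space $\cT\supseteq\C^q\otimes\C^p$ such that the nonzero
eigenvalues of $\rho$ lie in $[c,1]$, and the last projector $\Omega(t)$ of every
optimal path satisfies
\[
\|\Omega(t)-w(t)w(t)^\dagger\otimes1_p\|_{\op}\le\epsilon\qquad\text{for all }t.
\]
A subspace $\cW\subseteq L^2[0,1]$ is \emph{$p$-admissible} if it is the closure
of an increasing union of spaces $\cW_j$, each spanned by the coordinate
functions of a $p$-forcible curve.
\end{definition}

Let $\cL,\Pi_0,\Pi_1$ be as before, and let $F_0(t):\C^p\to\cL$ be square
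integrable. Define
\begin{equation}\label{eq:H}
H(\cL)=\inf\int_0^1\bigl(\tfrac12\|\dot P\|^2+\|F\|^2\bigr)\,\mathrm dt .
\end{equation}
The infimum is over paths $P$ of projectors from $\Pi_0$ to $\Pi_1$ and functions
$F(t):\C^p\to\cL$ such that $PF=F$ and every entry of $F-F_0$ is orthogonal to
$\cW$. Extending $\Pi_0,\Pi_1,F_0$ by zero defines $H(\cL\oplus\C)$.

\begin{lemma}\label{lem:hard}
Suppose that $\cW$ is $p$-admissible and $H(\cL)<\infty$. Then the infima
$H(\cL)$ and $H(\cL\oplus\C)$ are attained. There are matched pairs
$(\rho_j,\tau_j)$ on spaces $\cT_j\oplus\cL$, and numbers $\cE_j$ and
$\delta_j>0$, with the following properties as $j\to\infty$.
\begin{itemize}
\item[(a)] $(\cE(\rho_j,\tau_j)-\cE_j)/\delta_j\to H(\cL)$ and
$(\cE(\rho_j\oplus0,\tau_j\oplus0)-\cE_j)/\delta_j\to H(\cL\oplus\C)$.
\item[(b)] Along every optimal path for $(\rho_j,\tau_j)$, the last projector is
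uniformly within $o(1)$ of $0\oplus P(t)^\perp$ for some minimizer $(P,F)$ of
\eqref{eq:H}.
\item[(c)] The nonzero eigenvalues of $\rho_j$ lie in $[1,3]$. If the ranges of
$\Pi_0,\Pi_1,F_0(t)$ lie in $\cL_0\subseteq\cL$, then $\rho_j$ and $\tau_j$ are
supported in $\cT_j\oplus\cL_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$. Let $w$ be the curve whose coordinates span $\cW_j$, let $c_j$ be its
constant, and let $V(t)=w(t)\otimes1_p$, which is an isometry. For a small
$\eta$, take the matched pair on $\cT_j$ that forces $w$ with $\epsilon=\eta$.
Apply \eqref{eq:couple} with $x=\int_0^1F_0V^\dagger$, and let $I_j$ be the
resulting functional. Property (c) is clear from \eqref{eq:couple}.

If $(P,F)$ satisfies the constraints of \eqref{eq:H}, put $f=FV^\dagger$. Then
$\int f=x$, $P^\perp f=0$ and $\|f\|=\|F\|$. Along any optimal path $\gamma$,
\[
\Tr[f\rho_\gamma f^\dagger]\le\|f\Omega^\perp\|^2
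=\|f(VV^\dagger-\Omega)\|^2\le\eta^2\|F\|^2 .
\]
Hence $\min I_j\le(1+\eta)H(\cL)\le M$, where $M=2H(\cL)$.

Conversely, let $(\gamma,P,f)$ minimize $I_j$. Put $F=fV$ and $g=f-FV^\dagger$.
From $\rho_\gamma\ge c_j\Omega^\perp$ and $I_j\le M$ we get
\[
\|F\|\le\|f\|,\qquad\|P^\perp F\|_{L^2}^2\le M\eta,\qquad
\|g\|_{L^2}\le\sqrt{M\eta/c_j}+\eta\sqrt M .
\]
Moreover $\int(F-F_0)V^\dagger=-\int g$. The entries of the left side are the
inner products of the entries of $F-F_0$ with the coordinates of $w$. So the
entrywise projection of $F-F_0$ onto $\cW_j$ has norm at most $C_j\|g\|_{L^2}$,
where $C_j$ depends only on $w$. Neither $C_j$ nor $c_j$ depends on $\eta$. We can
therefore choose $\eta=\eta_j\le1/j$ so that this norm is at most $1/j$.

As $j\to\infty$, every sequence of such pairs $(P,F)$ has a subsequence along
which $P$ converges uniformly and weakly in $H^1$, and $F$ converges weakly in
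$L^2$. The limit satisfies the constraints of \eqref{eq:H}, and its cost is at
most the lower limit of $\min I_j$. Thus the limit is a minimizer, and
$\min I_j\to H(\cL)$.

The same argument, with the same $\eta_j$ and $x$, applies to $\cL\oplus\C$. In
\eqref{eq:couple} this only adds one empty level. Finally, choose $\delta_j$ so
small that the conclusions of Lemma~\ref{lem:couple} hold with accuracy $1/j$ for
both spaces. This gives (a) and (b).
\end{proof}

We now show that admissible spaces are plentiful. We use a theorem of Lazarev and
Lieb \cite{ll}: for any $g_1,\dots,g_m\in L^1[0,1]$ there is a smooth real
function $\vartheta$ on $[0,1]$ such that
$\int_0^1g_i\,\mathrm e^{\mathrm i\vartheta}=0$ for all $i$.

\begin{proposition}\label{prop:force}
\leavevmode
\begin{itemize}
\item[(a)] $L^2[0,1]$ is $p$-admissible for every $p$.
\item[(b)] Every smooth curve of unit vectors in $\C^q$, $q\ge2$, is $1$-forcible.
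\item[(c)] If $\cN$ is a finite-dimensional space of smooth functions, then
$\cN^\perp$ is $1$-admissible.
\end{itemize}
\end{proposition}

\begin{proof}
(a) In the spin-$m/2$ representation, take $\rho=(\frac12+S_z/m)\otimes1_p$ and
$\tau=(\frac12+S_x/m)\otimes1_p$. The spectra agree, so
$|\dot\gamma|^2=\frac12\|\dot\rho_\gamma\|^2$. The operators $\rho_\gamma-\frac12$
lie on a Euclidean sphere, and the two endpoints are orthogonal. The unique path
of least energy between them on the sphere is the quarter circle
\[
\bigl(\cos(\pi t/2)S_z+\sin(\pi t/2)S_x\bigr)\otimes1_p/m .
\]
It has constant spectrum, so it gives the unique optimal path. Its last projector
is $ww^\dagger\otimes1_p$, where $w$ is the $m$th symmetric power of
$(-\sin(\pi t/4),\cos(\pi t/4))$. Hence $w$ is $p$-forcible, with $c=1/m$.

The coordinates of $w$ span the homogeneous polynomials of degree $m$ in
$\sin(\pi t/4)$ and $\cos(\pi t/4)$. For even $m$ these spaces increase, and their
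union is dense by the Stone--Weierstrass theorem.

(b) Let $w$ be such a curve. Apply Lemma~\ref{lem:hard} with $\cW=L^2[0,1]$,
$p=q$, $\cL=\C^q$, $F_0=1-ww^\dagger$ and $\Pi_i=F_0(i)$. The constraints give
$F=F_0$. Since $P$ has rank $q-1$, they also give $P^\perp=ww^\dagger$. By parts
(b) and (c) of the lemma, the pairs $(\rho_j/3,\tau_j)$ force $w$, with $c=1/3$.

(c) Choose smooth functions $g_1,g_2,\dots$ with dense span in $\cN^\perp$, with
$g_1\ne0$, and put $\cW_0=\{0\}$. Given $\cW_{j-1}$, choose a smooth basis
$w_1,\dots,w_q$ of $\cW_{j-1}+\C g_j$, scaled so that $\sum_i|w_i|^2<1$ on
$[0,1]$. By the Lazarev--Lieb theorem there is a smooth real $\vartheta$ such that
\[
w_0=\Bigl(1-\sum_{i=1}^q|w_i|^2\Bigr)^{1/2}\mathrm e^{\mathrm i\vartheta}
\in\cN^\perp .
\]
Then $(w_0,\dots,w_q)$ is a smooth curve of unit vectors, and it is $1$-forcible
by (b). Let $\cW_j$ be the span of its coordinates.
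\end{proof}

\subsection{A constrained problem that needs empty levels}\label{sec:model}

Fix $k\ge0$. Let $\mu=0.99$ and $\phi(s)=\mu s+1/(1+s)$. On $[0,\infty)$, the
function $\phi$ has the unique minimizer $s_*=\mu^{-1/2}-1>0$. For a curve $\chi$
in $\C^{k+1}$ with linearly independent coordinates, put
\[
\lambda_j(\chi)=\min_{Z:\,\C^{k+1}\to\C^j}\int_0^1\phi(|Z\chi(t)|^2)\,\mathrm dt ,
\]
where $Z$ is linear. Since $\phi$ is Lipschitz and $\phi(s)\ge\mu s$, the minimum
is attained and depends continuously on $\chi$ in $L^2$.

Choose a smooth curve $\chi_0$ of unit vectors such that the projectors
$\chi_0(t)\chi_0(t)^\dagger$ span the Hermitian matrices. Then
$|Z\chi_0|^2\equiv s_*$ holds only if $Z^\dagger Z=s_*1$, which requires rank
$k+1$. Thus $\lambda_{k+1}(\chi_0)=\phi(s_*)<\lambda_k(\chi_0)$. Multiplying by a
cutoff that is close to one in $L^2$, we obtain a smooth curve $\chi$ with
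linearly independent coordinates and
\begin{equation}\label{eq:chi}
\chi(0)=\chi(1)=0,\qquad\lambda_{k+1}(\chi)<\lambda_k(\chi).
\end{equation}
Let $\cN$ be the span of the coordinates of $\chi$.

For a positive integer $K$, let $\omega=2\pi K^2$ and
\[
u(t)=\mathrm e^{2\pi\mathrm iKt}(\cos\omega t,\sin\omega t),\qquad
u^\perp(t)=\mathrm e^{2\pi\mathrm iKt}(-\sin\omega t,\cos\omega t).
\]
We consider \eqref{eq:H} on $\C^2\oplus\C^j$ with $p=1$, $\cW=\cN^\perp$ and
$F_0=\sqrt\mu\,\omega\,(u\oplus0)$. Both $\Pi_0$ and $\Pi_1$ project onto the first
coordinate. The linear constraints say precisely that
\begin{equation}\label{eq:v}
F=\sqrt\mu\,\omega\,v,\qquad v=(u+Y\chi)\oplus Z\chi,
\end{equation}
for constant matrices $Y$ and $Z$. Either correction may slow down the line
spanned by $v$. The next inequality shows that a correction inside $\C^2$ never
saves more than it costs. Its proof is in Appendix~\ref{app:avg}.

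\begin{lemma}\label{lem:avg}
Let $y\in\C^2$, $z\in\C^j$ and
$\zeta=\mathrm e^{-\mathrm i\varphi}(y_1\cos\vartheta+y_2\sin\vartheta)$, where
$\varphi$ and $\vartheta$ are independent and uniform on $[0,2\pi]$. Then
\[
G(y,z):=\E\,\frac{|1+\zeta|^2+|z|^2}{(1+|y|^2+|z|^2+2\re\zeta)^2}
\ge\frac1{1+|z|^2}-\mu|y|^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:model}
For each $j\ge0$, $\omega^{-2}H(\C^2\oplus\C^j)\to\mu+\lambda_j(\chi)$ as
$K\to\infty$.
\end{proposition}

\begin{proof}
Wherever $v\ne0$, the constraint $PF=F$ forces $P=vv^\dagger/|v|^2$, and
\begin{equation}\label{eq:FS}
\tfrac12\|\dot P\|^2=\frac{|v|^2|\dot v|^2-|\langle v,\dot v\rangle|^2}{|v|^4}.
\end{equation}
For bounded $Y,Z$ we have $\dot v/\omega=(u^\perp\oplus0)+O(1/K)$ uniformly in
$t$.

For the upper bound, take $Y=0$ and a matrix $Z$ that attains $\lambda_j(\chi)$.
Then $v$ never vanishes, and $P$ has the required endpoints by \eqref{eq:chi}.
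Bounding \eqref{eq:FS} by $|\dot v|^2/|v|^2$ shows that the cost is at most
$\omega^2(\mu+\lambda_j(\chi)+o(1))$.

For the lower bound, take a minimizer for each $K$. The upper bound shows that
$v$ is bounded in $L^2$, so $Y$ and $Z$ are bounded. Pass to a subsequence along
which they converge, and let $y(t)=Y\chi(t)$ and $z(t)=Z\chi(t)$ for the limits.
With $\zeta=\langle u,y\rangle$, the numerator of \eqref{eq:FS} is
$\omega^2(|1+\zeta|^2+|z|^2+o(1))$, and
$|v|^2=1+|y|^2+|z|^2+2\re\zeta+o(1)$.

Replace the denominator of \eqref{eq:FS} by $|v|^4+\epsilon$. This gives a lower
bound that also holds where $v=0$. For every continuous function
$g(t,\varphi,\vartheta)$ that is $2\pi$-periodic in its last two arguments,
\[
\int_0^1g(t,2\pi Kt,2\pi K^2t)\,\mathrm dt\to
\int_0^1\E\,g(t,\varphi,\vartheta)\,\mathrm dt ,
\]
by trigonometric approximation and the Riemann--Lebesgue lemma. Let $K\to\infty$,
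and then let $\epsilon\to0$ by monotone convergence. The lower limit of
$\omega^{-2}H$ is at least
\[
\int_0^1\bigl(G(y,z)+\mu(1+|y|^2+|z|^2)\bigr)\,\mathrm dt
\ge\mu+\int_0^1\phi(|z|^2)\,\mathrm dt\ge\mu+\lambda_j(\chi),
\]
where the first inequality is Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Combining all steps}\label{sec:comb2}

Let $\cL=\C^2\oplus\C^k$. By Proposition~\ref{prop:model} and \eqref{eq:chi}, we
can fix $K$ so that $H(\cL\oplus\C)<H(\cL)<\infty$. The space $\cN^\perp$ is
$1$-admissible by Proposition~\ref{prop:force}(c). For $j$ large,
Lemma~\ref{lem:hard}(a) therefore gives a matched pair on $\cT_j\oplus\cL$ with
\[
\cE(\rho_j\oplus0,\tau_j\oplus0)<\cE(\rho_j,\tau_j).
\]
The right side is positive, so the two spectral PMs differ, and the left side is
positive too. By Lemma~\ref{lem:hard}(c), both operators are supported in
$\cS=\cT_j\oplus\C^2$. By Lemma~\ref{lem:geo}, the two sides are the limits of
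$N\varepsilon_N(\cS\oplus\C^{k+1})$ and $N\varepsilon_N(\cS\oplus\C^k)$.
Normalizing the traces proves Theorem~\ref{thm:gap}. Its last assertion is the
case $k=0$. \qed

\section{Open questions}

The states in Theorem~\ref{thm:gap} have spectra with several widely separated
scales, so they are far from the instances that a random numerical search would
produce. We do not know the smallest $r$ and $N$ for which $K^{(N)}_{n,r}>1$. We
also do not know how large the saving can be: is the ratio of
$\cE(\rho,\tau)$ on $\cS$ to its value on $\cH$ bounded by a universal constant
over all matched pairs?

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Put $\theta=1/(1+|z|^2)$, $s=\theta|y|^2$, $D=1+s$, $\xi=\theta\zeta$ and
$v=|\xi|^2$. Then $v$ does not depend on $\varphi$, $v\le\theta s$, and
$\E v=\theta s/2$. A substitution gives
\begin{equation}\label{eq:G}
\frac{G}{\theta}=\E\,\frac{|1+\xi|^2}{(D+2\re\xi)^2}
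+\Bigl(\frac1\theta-1\Bigr)\E\,\frac{v}{(D+2\re\xi)^2}.
\end{equation}
We first average over $\varphi$. We have $4v\le D^2$. Equality holds only if
$\theta=s=v=1$, in which case the first average is $+\infty$, the second term is
absent, and the lower bounds below are trivial. Otherwise,
\[
\E_\varphi\frac1{D+2\re\xi}=\frac1{(D^2-4v)^{1/2}},\qquad
\E_\varphi\frac1{(D+2\re\xi)^2}=\frac D{(D^2-4v)^{3/2}}\ge\frac1{D^2}.
\]
Since $|1+\xi|^2=(D+2\re\xi)-(s-v)$, it follows that
\begin{equation}\label{eq:series}
\E_\varphi\frac{|1+\xi|^2}{(D+2\re\xi)^2}=\frac{D-(4-D)v}{(D^2-4v)^{3/2}}.
\end{equation}
Write $(1-x)^{-3/2}=\sum_ic_ix^i$, where $c_0=1$, $c_1=3/2$, and the $c_i$
increase. For $i\ge1$, the coefficient of $v^i$ in \eqref{eq:series} is
\[
D^{-3}(4/D^2)^{i-1}\bigl(4c_i/D-(4-D)c_{i-1}\bigr).
\]
It is nonnegative because $4/D\ge4-D$. Keeping the terms of degree at most one,
we see that \eqref{eq:series} is at least $D^{-2}+vD^{-4}(s^2-2s+3)$. Averaging
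over $\vartheta$ in \eqref{eq:G} now gives
\[
\frac G\theta\ge\theta A(s)+(1-\theta)B(s),\qquad
A(s)=\frac{1+\frac72s+\frac12s^3}{(1+s)^4},\qquad
B(s)=\frac{1+\frac12s}{(1+s)^2}.
\]
Multiplying out shows that $B(s)\ge1-\frac32s$. For $\mu=0.99$ we also have
\[
(1+s)^4\bigl(A(s)-1+\mu s\bigr)=s\,(0.49-2.04s+2.44s^2+2.96s^3+0.99s^4)\ge0,
\]
because $2.04^2<4\cdot0.49\cdot2.44$. Therefore
\[
G\ge\theta-|y|^2\,\theta^2\bigl(\mu\theta+\tfrac32(1-\theta)\bigr).
\]
The function $\theta^2(\mu\theta+\frac32(1-\theta))$ is increasing on $[0,1]$ and
equals $\mu$ at $\theta=1$. This proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

\emph{The bound $1/2$.} It suffices to take $N=1$. We use induction on $r$, for
arbitrary positive semidefinite $\rho,\tau$. The cases $r\le1$ are clear. Choose
a plane that contains $e_1$ and $f_1$. The compressions of $\rho$ and $\tau$ to it
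have eigenvalues $a_1,a'$ and $b_1,b'$. A basis of the plane in which $\rho$ has
constant diagonal contributes $\frac12(a_1+a')(b_1+b')$ to the overlap.

Let $\tilde a_2\ge\dots\ge\tilde a_{r-1}$ be the eigenvalues of the compression of
$\rho$ to the orthogonal complement of the plane, and put $\tilde a_r=0$.
Interlacing inside $e_1^\perp$ gives $\tilde a_i\le a_i$, and comparing traces
gives $\sum_{i\ge2}(a_i-\tilde a_i)=a'$. The same holds for $\tau$. Hence
\[
\sum_{i\ge2}\tilde a_i\tilde b_i\ge\sum_{i\ge2}a_ib_i-a'b_1-a_1b'.
\]
By induction, some basis of the complement contributes at least half of the left
side. The two contributions sum to at least $J_\infty/2$.

\emph{The bound $1-\pi^2/(4(N+1))$.} Choose successively
$X_i=\vartheta_i(w_ie_i^\dagger-e_iw_i^\dagger)$, with $0\le\vartheta_i\le\pi/2$
and $w_i$ a unit vector in the span of $e_{i+1},\dots,e_r$, so that
$U(t)=\mathrm e^{tX_1}\cdots\mathrm e^{tX_{r-1}}$ maps each $e_i$ to a multiple of
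$f_i$ at $t=1$. Then
\[
U^\dagger\dot U=\sum_i\vartheta_i\bigl(w_i(t)e_i^\dagger-e_iw_i(t)^\dagger\bigr),
\]
where $w_i(t)$ is again a unit vector in the span of $e_{i+1},\dots,e_r$. So
$E_m(t)=U(t)E_mU(t)^\dagger$ satisfies $\frac12\|\dot E_m\|^2\le m\pi^2/4$.

Measure the bases $(U(t)e_i)_i$ at $t=h,2h,\dots,Nh$, where $h=1/(N+1)$. Start the
chain of \eqref{eq:chain} with unit mass at each of $1,\dots,m$. By double
stochasticity, no position ever carries mass greater than one. The mass that
leaves $\{1,\dots,m\}$ in one step is therefore at most
\[
\Tr[E_m(t+h)^\perp E_m(t)]=\tfrac12\|E_m(t+h)-E_m(t)\|^2\le m\pi^2h^2/4 .
\]
Summing over the $N+1$ steps gives $\ell_{mm}\le m\pi^2h/4$. Finally,
$\ell_{kl}\le\ell_{mm}$ for $m=\min(k,l)$, and
$J_\infty=\sum_{k,l}\alpha_k\beta_l\min(k,l)$. The claim follows from
\eqref{eq:layer}. \qed

\end{document}
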